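\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Arg}{Arg}

\title[Controllability of a ``guidance by repulsion'' model]{A short proof of
controllability for a two-agent ``guidance by repulsion'' model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Ko and Zuazua that one driver can steer one
evader, subject to the same friction, exactly to any point of the plane by a single
circumvention maneuver. The original proof passes through the asymptotic stability of the
linear and circular motions of the model. Ours needs no stability theory. It uses the
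balance laws for energy, momentum and angular momentum, the Cauchy--Schwarz inequality,
and the planar intermediate value theorem. We keep the original growth and singularity
assumptions on the forces, and state two nondegeneracy conditions which were used tacitly
and cannot be omitted: the circumvention control is nonzero, and the two forces have no
common zero. The smallness condition on the control and the sign condition on the relative
force are not needed.
\end{abstract}

\maketitle

\section{Introduction}

In a herding problem, the agent to be steered receives no command. A dog (the
\emph{driver}) can move a sheep (the \emph{evader}) only by choosing the side from which
it approaches. The \emph{guidance-by-repulsion} model of Escobedo, Iba\~nez and Zuazua
\cite{EIZ} describes this with two modes of motion. In the \emph{pursuit mode} the driver
accelerates toward the evader, and in the \emph{circumvention mode} it adds a lateral
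force.

Ko and Zuazua \cite{KZ} analyzed a version of this model in which the two agents have the
same friction. Their main result, \cite[Theorem 2.3]{KZ}, says that the evader can be
brought exactly to any target by switching the lateral force on and off once.\footnote{All
numbered references to \cite{KZ}, and all comments on its text, concern the arXiv version
of November 2019.} They deduce it from the convergence of solutions to a linear motion in
the first mode and to a circular motion in the second.

The purpose of this note is to show that neither convergence is needed. It is enough to
know that the evader leaves in a definite direction, and that a long maneuver turns this
direction by a large angle. Under the nondegeneracy conditions implicit in \cite{KZ}, each
of these facts follows from the equations in a few lines.

Section \ref{sec:model} recalls the model and outlines the argument, and Section
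\ref{sec:related} compares it with earlier work. The theorem is stated in Section
\ref{sec:result} and proved in Section \ref{sec:proof}. Section \ref{sec:con} indicates
the limits of the method.

\subsection{Problem formulation and the steering strategy}\label{sec:model}

We identify the plane with $\mathbb C$, so that rotation by a right angle is
multiplication by $i$. The positions $u_d,u_e$ and velocities $v_d=\dot u_d$,
$v_e=\dot u_e$ of the driver and the evader obey
\begin{equation}\label{model}
\begin{cases}
\dot v_d+\nu v_d=-\kappa^p f_d(r)u+i\,k(t)u,\\
\dot v_e+\nu v_e=-f_e(r)u,
\end{cases}
\qquad u:=u_d-u_e,\quad r:=|u|.
\end{equation}
Here $\nu>0$ is the friction, $\kappa^p>0$ is a constant pursuit control, and $k(t)$ is
the circumvention control. For a prescribed amplitude $\kappa^c$, an \emph{off-bang-off}
control has the form
\begin{equation}\label{control}
k(t)=\begin{cases}\kappa^c&\text{if } t_1\le t\le t_2,\\ 0&\text{otherwise.}\end{cases}
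\end{equation}
Given a target $u_f$, we look for $t_1\le t_2\le t_f$ with $u_e(t_f)=u_f$.

The strategy is to let the evader run far from the target and then turn it around. Write
the displacement $u_e(t_f)-u_e(t_1)$ in polar coordinates. The duration $t_2-t_1$ adjusts
its argument, and the final time $t_f$ adjusts its modulus. The planar intermediate value
theorem lets us adjust both at once.

\subsection{Related works on guidance by repulsion}\label{sec:related}

\begin{itemize}
\item In \cite{EIZ}, off-bang-off controls are computed for a model with different forces.
The switch-off time is found by numerical shooting, supported by a continuity argument.
The simulations there also show that, when the maneuver starts late, the time needed to
turn the evader back is almost constant.

\item In \cite{KZ}, an energy estimate gives global existence (Lemma 3.1). A second
Lyapunov function, of hypocoercive type, bounds the solutions for small $\kappa^c$
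(Lemma 3.2). The linear and circular motions are computed (Section 2.2), and convergence
to them is derived from two applications of LaSalle's principle and a linearization
(Lemmas 3.3 and 3.4). Finally, it is argued geometrically that the paths leaving the limit
circle cover its exterior, and that $t_1$ moves the circle (Section 3.3).

\item Later papers on herding treat other questions, such as numerical control of large
herds \cite{KZ2}, or confinement of first-order evaders near a target by a circling herder
\cite{SC}. We know of no other proof of \cite[Theorem 2.3]{KZ}.
\end{itemize}

From \cite{KZ} we take the energy estimate, the observation that the angular momentum
decays in the pursuit mode, and the plan of covering the exterior of a disc which is then
moved away from the target. All that we use is proved below. The difference lies in the
middle of the argument. The second Lyapunov function, the special solutions, LaSalle's
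principle and the linearization are replaced by two steps: we add the two equations in
\eqref{model} (Lemma \ref{L:escape}), and we divide the angular momentum equation by the
angular momentum (Lemma \ref{L:turn}). We also give a complete proof of the covering step.

\section{The result for one driver and one evader}\label{sec:result}

\subsection{Assumptions on the interactions}

As in \cite{KZ}, the functions $f_d,f_e:(0,\infty)\to[0,\infty)$ are locally Lipschitz,
and
\begin{equation}\label{H1}
f_d\text{ is bounded},\quad \lim_{r\to\infty}f_d(r)=\gamma_m>0,\quad
\lim_{r\to\infty}f_e(r)=0,\quad \int_0^1 rf_e(r)\,dr=\infty.
\end{equation}
We also require that the agents do not ignore each other at any distance:
\begin{equation}\label{H2}
f_d(r)+f_e(r)>0\quad\text{for all } r>0.
\end{equation}
Both conditions hold for the forces $f_d=1$, $f_e=r^{-2}$ used in \cite{KZ}.

\subsection{Exact controllability of the evader}

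\begin{theorem}\label{T}
Assume \eqref{H1} and \eqref{H2}, and let $\nu>0$, $\kappa^p>0$ and $\kappa^c\ne0$. Fix
any initial positions and velocities with $u_d(0)\ne u_e(0)$. Then, for every
$u_f\in\mathbb C$, there are times $0<t_1\le t_2\le t_f$ such that the solution of
\eqref{model}--\eqref{control} is global, has no collision, and satisfies
\[ u_e(t_f)=u_f. \]
The times can be chosen with $t_2\le C$ and $t_f\le C(1+|u_f|)$, where $C$ does not depend
on $u_f$.
\end{theorem}

\begin{remark}
The statement in \cite{KZ} has two further hypotheses, which we do not need. One is
$\kappa^c<\nu\sqrt{\kappa^p\gamma_m}$. The other is that, for some $r_p>0$, the function
$f_d-f_e$ is negative on $(0,r_p)$, nonnegative on $[r_p,\infty)$, and has positive
derivative at $r_p$. The bounds on $t_2$ and $t_f$ are a by-product of our proof.
\end{remark}

\begin{remark}
The conditions $\kappa^c\neq0$ and \eqref{H2} are not printed in \cite[Theorem 2.3]{KZ},
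but its proof relies on them. The first is clearly necessary. As for the second, a steady
pursuit at distance $r$ exists when $\kappa^pf_d(r)=f_e(r)$, and its speed is
$rf_e(r)/\nu$. Thus \eqref{H2} says exactly that every steady pursuit has nonzero speed,
which is taken for granted in \cite[Remark 2.2(1) and Section 3.3]{KZ}.

Without \eqref{H2} the statement is false. Take $\nu=4$, $\kappa^p=\kappa^c=1$ and
\[ f_e(r)=(r^{-2}-1)_+,\qquad f_d(r)=4(1-r^2)_++(1-r^{-2})_+. \]
All the printed hypotheses hold, with $r_p=1/2$. Start both agents at rest at distance $2$,
and put $y=r-1$. As long as $y\ge0$, the radial part of the equation for $u$ gives
$\ddot y+4\dot y\ge-(r-r^{-1})\ge-4y$, whatever $k(t)$ is. So $e^{2t}y$ is convex, with
initial value $1$ and initial slope $2$, and cannot reach zero. Hence $r>1$ at all times,
and the evader never moves.
\end{remark}

\section{Proof of the controllability theorem}\label{sec:proof}

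Replacing $f_d$ by $\kappa^pf_d$, and conjugating \eqref{model} if necessary, we assume
that $\kappa^p=1$ and $\kappa:=\kappa^c>0$. We write $t_1=s$ and $t_2=s+\tau$, with
$s,\tau\ge0$. Constants may always depend on the forces, $\nu$, $\kappa$ and the initial
data.

With $f=f_d-f_e$, the relative velocity $v=\dot u$ satisfies
\[ \dot v+\nu v+f(r)u=i\,k(t)u. \]
Write $u=-re^{i\theta}$, with $\theta$ continuous in time and $\theta(0)$ fixed, so that
$e^{i\theta}$ points from the driver to the evader. The energy and the angular momentum
are
\[ E=\tfrac12|v|^2+P(r),\qquad L=\Im(\bar uv)=r^2\dot\theta,\qquad\text{where }
P(r)=P_0+\int_1^r\sigma f(\sigma)\,d\sigma. \]
Differentiation gives
\begin{equation}\label{laws}
\dot E=-\nu|v|^2+k(t)L,\qquad \dot L=-\nu L+k(t)r^2.
\end{equation}
By \eqref{H1}, $P(r)-\gamma_mr^2/4$ tends to $+\infty$ both as $r\to0$ and as
$r\to\infty$. We choose $P_0$ to make it nonnegative. Then the sublevel sets of $E$ are
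compact subsets of $(\mathbb C\setminus\{0\})\times\mathbb C$, and
\begin{equation}\label{LE}
|L|\le r|v|\le KE,\qquad K:=\sqrt{2/\gamma_m}.
\end{equation}

\subsection{Global existence and uniform bounds}

The energy is bounded in terms of the duration of the maneuver, regardless of when it
starts.

\begin{lemma}\label{L:bounds}
The solution is global, and $E(t)\le E(0)e^{K\kappa\tau}$. For each $T>0$, the quantities
$r$, $1/r$, $|v|$ and $|v_e|$ are bounded uniformly in $s,t\ge0$ and $\tau\in[0,T]$. For
fixed $s$, the solution and $\theta$ are continuous in $(\tau,t)$.
\end{lemma}

\begin{proof}
By \eqref{laws} and \eqref{LE}, $\dot E\le Kk(t)E$, which gives the energy bound on the
interval of existence. So $(u,v)$ stays in a compact subset of
$(\mathbb C\setminus\{0\})\times\mathbb C$ depending only on $T$. Then
$\dot v_e+\nu v_e$ is uniformly bounded, hence so is $v_e$, and the solution is global.
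It is obtained by composing three autonomous flows for durations which are continuous in
$(\tau,t)$. It is therefore continuous, and so is $\theta(t)=\theta(0)+\int_0^tL/r^2$.
\end{proof}

\subsection{Escape in the pursuit mode}

Next, we show that the evader leaves in a definite direction. Since the agents stay at a
bounded distance, it suffices to follow their center of mass.

\begin{lemma}\label{L:escape}
The limit $\Theta_s(\tau):=\lim_{t\to\infty}\theta(t)$ exists and is continuous in $\tau$.
For each $T>0$ there are $c,C>0$ and $h\ge T$ such that, for all $s\ge0$ and
$\tau\in[0,T]$,
\begin{align}
|\theta(t)-\Theta_s(\tau)|&\le Ce^{-\nu(t-s)} &&\text{for } t\ge s,\label{angle}\\
\Re\big(e^{-i\Theta_s(\tau)}(u_e(t)-u_e(s))\big)&\ge c\,(t-s) &&\text{for } t\ge s+h.
\label{escape}
\end{align}
\end{lemma}

\begin{proof}
All estimates here are uniform in $s\ge0$, $\tau\in[0,T]$ and $t\ge s$. The function $L$
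is bounded, and $\dot L=-\nu L$ after time $s+T$. Hence
$\dot\theta=L/r^2=O(e^{-\nu(t-s)})$. This gives the limit and \eqref{angle}, and
$\Theta_s$ is continuous as a uniform limit of continuous functions on $[0,T]$.

Let $w=\nu(u_d+u_e)+v_d+v_e$ and $g(r)=r(f_d(r)+f_e(r))$. Adding the two equations in
\eqref{model}, we get
\[ \dot w=g(r)e^{i\theta}+i\,k(t)u. \]
We have $w=2\nu u_e+O(1)$ by Lemma \ref{L:bounds}, and $\int_0^\infty k\le\kappa T$.
Integration and \eqref{angle} thus give
\[ 2\nu\,(u_e(t)-u_e(s))=e^{i\Theta_s(\tau)}\int_s^tg(r(\sigma))\,d\sigma+O(1). \]
By \eqref{H2}, $g$ has a positive lower bound $g_0$ on the compact interval to which $r$
is confined. So \eqref{escape} holds with $c=g_0/(4\nu)$ and $h$ large.
\end{proof}

\subsection{Rotation in the circumvention mode}

The next lemma takes the place of the stability of the circular motion. The idea is that
slow rotation would force $L$ to grow faster than the energy allows.

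\begin{lemma}\label{L:turn}
There are $s_0,T>0$ such that $\Theta_s(T)\ge\Theta_s(0)+3\pi$ for all $s\ge s_0$.
\end{lemma}

\begin{proof}
Consider the solution with $\tau=T>1$. In this proof, constants are independent of $s$ and
$T$. Up to time $s+1$ the solution coincides with the one for $\tau=1$, so by Lemma
\ref{L:bounds} we have $1/r+|\dot\theta|\le C$ on $[s,s+1]$. Hence there are $s_0,c_0>0$
such that, for $s\ge s_0$,
\[ L(s+1)=e^{-\nu(s+1)}L(0)+\kappa\int_s^{s+1}e^{-\nu(s+1-t)}r^2\,dt\ge c_0. \]
Since $e^{\nu t}L$ is nondecreasing, $L$ and $\dot\theta$ are positive for all $t\ge s+1$.

On $I=[s+1,s+T]$, divide the second equation of \eqref{laws} by $L=r^2\dot\theta$. The
distance $r$ cancels, and we are left with $\kappa/\dot\theta=\nu+\dot L/L$. As
$L\le KE(0)e^{K\kappa T}$ by \eqref{LE} and Lemma \ref{L:bounds},
\[ \int_I\frac{dt}{\dot\theta}
=\frac1\kappa\Big(\nu(T-1)+\log\frac{L(s+T)}{L(s+1)}\Big)\le CT. \]
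The Cauchy--Schwarz inequality now gives $\int_I\dot\theta\,dt\ge(T-1)^2/(CT)$, and so
\[ \Theta_s(T)\ge\theta(s+T)\ge\theta(s)-C+\frac{(T-1)^2}{CT}. \]
On the other hand, $\theta(s)$ does not depend on $\tau$, and \eqref{angle} for $\tau=0$
gives $\Theta_s(0)\le\theta(s)+C$. Any large $T$ therefore works.
\end{proof}

\subsection{Reaching the target}

We use the planar intermediate value theorem of Poincar\'e and Miranda, a form of
Brouwer's fixed point theorem \cite{Ku,Mi}: \emph{if $F_1,F_2$ are continuous real
functions on a closed rectangle, with $F_1\le0$ on the left side, $F_1\ge0$ on the right
side, $F_2\le0$ on the bottom and $F_2\ge0$ on the top, then they have a common zero.}

\begin{proof}[Proof of Theorem \ref{T}]
Take $s_0,T$ from Lemma \ref{L:turn}. For this $T$, take $c,h$ from Lemma \ref{L:escape}
and a bound $V>0$ for $|v_e|$ from Lemma \ref{L:bounds}. Let $p(t)$ be the evader's path
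when $k\equiv0$, so that $u_e(s)=p(s)$ for every $\tau$. By \eqref{escape} with
$s=\tau=0$, we have $|p(t)|\to\infty$. Fix $s_1>s_0$ with $|p(s_1)-p(s_0)|\ge2Vh$.

Given $u_f$, we can then choose $s\in\{s_0,s_1\}$ and write
\[ u_f-p(s)=\rho e^{i\alpha},\qquad \rho\ge Vh,\qquad
\Theta_s(0)+\frac\pi2\le\alpha\le\Theta_s(0)+\frac{5\pi}2. \]
Consider the displacement $D(\tau,t)=u_e(t)-p(s)$ on the rectangle
$[0,T]\times[a,b]$, where $a=s+h$ and $b=a+\rho/c$. By \eqref{escape},
$e^{-i\Theta_s(\tau)}D$ lies in the open right half-plane. Therefore, with $\Arg$ the
principal argument,
\[ \psi(\tau,t):=\Theta_s(\tau)+\Arg\big(e^{-i\Theta_s(\tau)}D(\tau,t)\big) \]
is a continuous argument of $D$, and $|\psi-\Theta_s(\tau)|<\pi/2$. On the four sides of
the rectangle, Lemma \ref{L:turn} and \eqref{escape} give
\[ \psi(0,t)\le\alpha\le\psi(T,t),\qquad |D(\tau,a)|\le Vh\le\rho\le|D(\tau,b)|. \]
Hence $\psi-\alpha$ and $|D|-\rho$ have a common zero $(\tau,t_f)$, and there
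$u_e(t_f)=u_f$. Finally, $t_2=s+\tau\le a\le t_f$ since $h\ge T$, while $t_2\le s_1+T$ and
$t_f\le s_1+h+\rho/c\le C(1+|u_f|)$.
\end{proof}

\section{Conclusions and open problems}\label{sec:con}

Under \eqref{H1} and \eqref{H2}, controllability of the evader's position follows from the
balance laws of \eqref{model}. We have neither used nor reproved the description of the
long-time behavior in \cite[Theorem 2.2]{KZ}. The argument does not even ask whether the
distance stays bounded under a maneuver that never ends, which is why $\kappa^c$ may be
large.

\subsection{Unequal friction coefficients}
The case of different frictions is raised in \cite{KZ}. The equation for $u$ then contains
the evader's velocity, and both identities in \eqref{laws} acquire a term of no definite
sign. Our proof does not cover it.

\subsection{Short control times}
Our controls first send the evader far from the target, and we have not tracked how the
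constant in Theorem \ref{T} depends on $\kappa^p$ and $\kappa^c$. The question in
\cite[Remark 2.2(4)]{KZ}, whether large controls allow arbitrarily short control times, is
not addressed here.

\end{document}
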